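# A CUBE LAW FOR EXPANSIONARY FORCING IN SCALE-INVARIANT GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a scale-invariant loss, learning rate and weight decay move the parameter direction through a single sequence, the directional forcing $B_t$. We study exact gradients and *expansionary* forcing, for which $B_t\ge1$ eventually and $\prod_tB_t=\infty$. This includes a constant learning rate with any nonnegative, nonsummable decay schedule. We determine the best convergence rate that such a schedule can achieve on a positive-measure set of initializations. The loss is smooth, and the minimum is nondegenerate with a simple top Hessian eigenvalue. The answer depends on the sign of one explicit fourth-order coefficient $\kappa$. If $\kappa\ge0$, no schedule keeps the distance to the minimum below a decreasing sequence $\rho_t$ with $\sum_t\rho_t^3<\infty$, while every regularly varying sequence with $\sum_t\rho_t^3=\infty$ is attained by some schedule. The optimal exponent is therefore $1/3$. If $\kappa<0$, the optimal rate is exactly $t^{-1/2}$. The lower bounds come from a phase-space flux argument and require no regularity of the schedule.

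## 1 INTRODUCTION

Weight decay does not change a scale-invariant loss, but it shrinks the parameter norm and so enlarges later directional steps. Near a minimum, these steps grow until they become unstable. A burst of oscillation then restores the norm, and the process starts again. One may hope to make the bursts vanish quickly by fading out the decay or the learning rate. We ask how quickly this can be done.

Let $\Phi_t$ be the effective directional step, $U_t$ the squared norm of the scale-free gradient, and $a_t=1-\eta_t\lambda_t>0$. The recurrence of Amin et al. (2026) is
$$\Phi_{t+1}=\frac{B_t\Phi_t}{1+\Phi_t^2U_t},\qquad B_t=\frac{\eta_{t+1}}{\eta_ta_ta_{t+1}},\qquad Q_t=\prod_{j<t}B_j. \tag{1}$$
Anonymous (2026) treats schedule design as the choice of the path $(B_t)$. For $Q_t\sim Kt^{-\beta}$, that paper finds the asymptotics of $\Phi_t$ when $\beta>1/2$, and when $\beta\le1/2$ and the conditional mean of $U_t$ has a positive limit. Neither case covers a run with $Q_t\to\infty$ and vanishing gradients.

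For such a run, (1) gives one obstruction. If $\Phi_t$ stays bounded, then $\sum_tU_t=\infty$, so the distance to the minimum is not square-summable. This suggests the rate $t^{-1/2}$. We show that a second obstruction is stronger for many losses, including PCA and the alignment objective of Anonymous (2026).

Our results concern exact gradients, expansionary forcing, and a nondegenerate minimum with a simple top Hessian eigenvalue.

- **Optimal rates.** We optimize over all expansionary schedules (Theorem 1). The best exponent is $1/3$ when $\kappa\ge0$ and $1/2$ when $\kappa<0$. In the first case, cube-summability is the exact boundary among regularly varying rates.
- **A lower bound for every path.** We bound the amount of phase space that can pass through a small burst at each time (Theorem 2). The path may contain arbitrary jumps and pauses.
- **Matching schedules.** For regular paths, an adiabatic invariant gives the matching upper bound on an open set of initial weights (Theorem 3). This also identifies the exponent for harmonic learning rates (Corollary 1).

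## 2 Related work

Li & Arora (2020) show that weight decay on a scale-invariant loss is equivalent to a growing learning rate. Equilibrium analyses describe the typical angular step (Wan et al., 2021; Kosson et al., 2024), and Lobacheva et al. (2021) study recurring destabilization.

The closest rigorous work is Lyu et al. (2022). For small constant $\eta\lambda$, they prove entry into the edge of stability and track the oscillation over a finite horizon using a two-variable Hamiltonian. Damian et al. (2023) obtain the same oscillator without normalization, and Berthier (2026) studies the slow variation of its energy by the method of multiple scales. Our energy is a version of that Hamiltonian. The combination of third and fourth derivatives inside $\kappa$ is the flip coefficient of Chen & Bruna (2023) and Mulayoff & Stich (2026). MacDonald & Vidal (2026) prove a $t^{-1/2}$ rate for ordinary gradient descent at a fixed critical step size.

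These results do not give infinite-horizon rates under unbounded forcing or bounds valid for all schedules. We know of no earlier lower bound in this setting beyond the square-summability argument above. We also borrow the classical idea of adiabatic invariance (Arnold, 1989) and the pullback of null sets used by Lee et al. (2016).

## 3 Directional dynamics without noise

**Setting.** Let $D\ge2$, $f\in C^\infty(\mathbb S^{D-1})$ and $\ell(w)=f(w/\|w\|)$. For a schedule fixed in advance, with $\eta_t>0$ and $a_t>0$, consider
$$w_{t+1}=a_tw_t-\eta_t\nabla\ell(w_t).$$
Put $u_t=w_t/\|w_t\|$, $\Phi_t=\eta_t/(a_t\|w_t\|^2)$ and $U_t=\|\operatorname{grad}f(u_t)\|^2$. Then (1) holds, and $u_{t+1}$ is the normalization of $u_t-\Phi_t\operatorname{grad}f(u_t)$.

Write $\epsilon_t=\log B_t$. The path is **expansionary** if $\epsilon_t\ge0$ for all large $t$ and $Q_t\to\infty$.

**The minimum.** Fix a critical point $u_*$ and set $F(x)=\ell(u_*+x)$ for $x\perp u_*$. The following assumption is in force throughout.

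**Assumption 1.** *The Hessian $H=\nabla^2F(0)$ is positive definite, and its largest eigenvalue $h$ is simple.*

Let $v$ be a unit eigenvector for $h$, and let $T=\nabla^3F(0)[v,v,\cdot]$. Define
$$\kappa=2+\frac{\nabla^4F(0)[v,v,v,v]-3\langle T,H^{-1}T\rangle}{6h}. \tag{2}$$
We measure error by $d_t=\|u_t-u_*\|$. Near $u_*$, the gradient norm is comparable to $d_t$ and the excess loss to $d_t^2$.

**Examples.** On the circle, $f(u)=-\langle u,u_*\rangle^n$ has $F(x)=-(1+x^2)^{-n/2}$, so $\kappa=1-n/2$. All three signs occur. The case $n=1$ is the alignment objective of Anonymous (2026). Our results apply to this family in every dimension, because each trajectory stays in a plane through $u_*$.

A Rayleigh quotient with simple extreme eigenvalues has $F(x)=F(0)+\frac12\langle x,Hx\rangle/(1+\|x\|^2)$, so $\kappa=0$. We will see that $\kappa$ measures the expansion of phase-space area. For the Rayleigh quotient, its vanishing reflects a global identity.

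**Proposition 1** (Exact volume preservation)**.** *Let $\ell(w)=\langle w,Aw\rangle/(2\|w\|^2)$ with $A$ diagonal. For any learning rate and decay, one update has Jacobian determinant one in the coordinates $\log|w_i|$, wherever these are defined before and after the update.*

*Proof.* Put $N=A-\langle u,Au\rangle I$ and $R=I-2uu^\top$. Differentiation gives $\nabla\ell=Nw/\|w\|^2$ and
$$\|w\|^2\nabla^2\ell=N-2uu^\top N-2Nuu^\top=RNR,$$
since $\langle u,Nu\rangle=0$. The update is $w'=Gw$ with $G=aI-\eta N/\|w\|^2$ diagonal. Its derivative is $RGR$, whose determinant is $\det G=\prod_iw_i'/w_i$. ∎

## 4 Attainable convergence rates

An **envelope** is a positive nonincreasing sequence $\rho_t\to0$. Call it **attainable** if, for some schedule with expansionary forcing, the set of $w_0$ satisfying $d_t=O(\rho_t)$ has positive Lebesgue measure. The implied constant may depend on $w_0$, and the schedule may be tailored to $f$.

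**Theorem 1** (Optimal envelopes)**.** *Under Assumption 1:*

1. *If $\kappa\ge0$, no envelope with $\sum_t\rho_t^3<\infty$ is attainable. Every regularly varying envelope with $\sum_t\rho_t^3=\infty$ is attainable.*
2. *If $\kappa<0$, the envelope $(t+1)^{-1/2}$ is attainable, and no envelope that is $o(t^{-1/2})$ is attainable.*

*The attaining schedules can be chosen with a constant learning rate and nonnegative decay. They succeed on a nonempty open set of initial weights.*

For $\kappa\ge0$, the rate $(t\log t)^{-1/3}$ is thus attainable, while $(t\log^2t)^{-1/3}$ is not. In terms of excess loss, the optimal exponent is $2/3$.

Bounded forcing products behave very differently. Suppose $Q_t$ increases to a finite $Q_\infty$, with $\Phi_0Q_\infty<2/h$ and $u_0$ near $u_*$. Then every step is a contraction and convergence is geometric. Letting $Q_t$ diverge, however slowly, removes this possibility for almost every initialization. Appendix D derives Theorem 1 from the next two sections.

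## 5 A lower bound for every forcing path

**Reduced dynamics.** Normalize $h=1$. Almost every convergent trajectory has $\Phi_t\to2$ and oscillates along $v$. Let $p=\log(\Phi/2)$, let $E\approx\Phi^2U$ be the squared angular step, and put $y=\log E$. To leading order,
$$p'\approx p+\epsilon-E,\qquad y'\approx y+4p+2\epsilon+(\kappa-4)E.$$
The Jacobian determinant is approximately $1+\kappa E$. Since $p$ stays bounded, $\sum_{j<t}E_j\approx\log Q_t$. Area in the $(y,p)$ plane is therefore multiplied by about $Q_t^\kappa$. Appendices A and B make these approximations precise.

For an envelope $\rho$ and $t\ge2$, put $\bar\rho_t=\rho_{\lfloor t/2\rfloor}+t^{-1}\log t$.

**Theorem 2** (Flux bound)**.** *Under Assumption 1, fix an expansionary path and an envelope $\rho$. The set of $w_0$ with $d_t=O(\rho_t)$ is null if either*

1. *$\sum_t\bar\rho_t^{\,3}Q_t^{-\kappa'}<\infty$ for some $\kappa'<\kappa$, or*
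2. *$\kappa=0$ and $\sum_t\rho_t^3<\infty$.*

The cube arises as follows. Every trajectory under consideration must accumulate $\sum_tE_t=\infty$. If its bursts have amplitude at most $\rho_t$, essentially all of this sum comes from times with $|p_t|\lesssim\bar\rho_t$. But
$$\iint_{e^y\le\rho_t^2,\ |p|\le\bar\rho_t}e^y\,dy\,dp=2\rho_t^2\bar\rho_t.$$
When area does not contract and these quantities are summable, only a null set can accumulate an infinite total.

## 6 Forcing paths that meet the bound

Put $\mu_t=1-\epsilon_{t+1}/\epsilon_t$. Call a path **regular** if $\epsilon_t>0$, $\sum_t\epsilon_t=\infty$, and
$$t\epsilon_t\to b\in[0,\infty),\qquad t\mu_t\to1,\qquad\mu_{t+1}-\mu_t=O(t^{-2}). \tag{3}$$

**Theorem 3** (Rates for regular paths)**.** *Under Assumption 1, fix a regular path. For every sufficiently large starting time $s$, there is a nonempty open set of weights $w_s$ from which*
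$$d_t=\begin{cases}O\big((\epsilon_tQ_t^\kappa)^{1/3}\big),&-1/2<\kappa b<1,\\[2pt] O(t^{-1/2}),&\kappa b<-1/2.\end{cases}$$

A cycle with burst amplitude $\rho\gg\sqrt\epsilon$ has width of order $\rho$ in $p$ and depth of order $\rho^2/\epsilon$ in $y$. It encloses area of order $\rho^3/\epsilon$. Setting this equal to $Q_t^\kappa$ predicts the first rate. Appendix C proves it with an explicit corrected energy.

**Harmonic learning rates with constant decay.** For $\eta_t=c/(t+\tau)$ with $\tau>c\lambda$, Anonymous (2026) proves stationarity when $c\lambda<1/4$. The forcing becomes expansionary when $c\lambda>1/2$.

**Corollary 1** (Harmonic schedules)**.** *Under Assumption 1, suppose $b=2c\lambda-1>0$.*

1. *If $\kappa b<1$, put $\alpha=\min\{1/2,(1-\kappa b)/3\}$. For each $\alpha'>\alpha$, only a null set of initializations has $d_t=O(t^{-\alpha'})$. If also $\kappa b\ne-1/2$, then $d_t=O(t^{-\alpha})$ from a nonempty open set of weights at every sufficiently late starting time.*
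2. *If $\kappa b>1$, only a null set of initializations converges to $u_*$.*

For a Rayleigh quotient with simple extreme eigenvalues, the exponent is $1/3$ for every $c\lambda>1/2$. For the alignment objective it is $(3-2c\lambda)/6$ when $1/2<c\lambda<3/2$.

**Discussion and conclusion.** Equation (1) fixes the average size of the squared angular steps. Their peaks obey a separate constraint, imposed by phase-space area. When $\kappa\ge0$, no expansionary schedule can avoid this constraint. Our upper bounds are local in the initialization. We do not treat gradient noise, forcing that drops below one infinitely often, or a multiple top eigenvalue in general. The case $\kappa b=1$ and the upper bound at $\kappa b=-1/2$ are not settled here, and Theorem 1 does not need them.

## REFERENCES

Hasan Amin, Wei-Kai Chang, and Rajiv Khanna. When does scale-invariant optimization become unstable? An exact schedule law with weight decay. arXiv:2609.09116, 2026.

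Anonymous. Reachability and control of directional steps in scale-invariant SGD. Submission to ICLR 2027, 2026.

V. I. Arnold. *Mathematical Methods of Classical Mechanics*. Springer, 2nd edition, 1989.

Raphaël Berthier. The multiple timescales of gradient descent on the edge of stability: A perturbative derivation of the central flow. arXiv:2609.01034, 2026.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

Lei Chen and Joan Bruna. Beyond the edge of stability via two-step gradient updates. In *ICML*, 2023.

Alex Damian, Eshaan Nichani, and Jason D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *ICLR*, 2023.

Atli Kosson, Bettina Messmer, and Martin Jaggi. Rotational equilibrium: How weight decay balances learning across neural networks. In *ICML*, 2024.

Jason D. Lee, Max Simchowitz, Michael I. Jordan, and Benjamin Recht. Gradient descent only converges to minimizers. In *COLT*, 2016.

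Zhiyuan Li and Sanjeev Arora. An exponential learning rate schedule for deep learning. In *ICLR*, 2020.

Ekaterina Lobacheva, Maxim Kodryan, Nadezhda Chirkova, Andrey Malinin, and Dmitry Vetrov. On the periodic behavior of neural network training with batch normalization and weight decay. In *NeurIPS*, 2021.

Kaifeng Lyu, Zhiyuan Li, and Sanjeev Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. In *NeurIPS*, 2022.

Lachlan Ewen MacDonald and René Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.

Rotem Mulayoff and Sebastian U. Stich. On the stability of nonlinear dynamics in GD and SGD: Beyond quadratic potentials. arXiv:2602.14789, 2026.

Ruosi Wan, Zhanxing Zhu, Xiangyu Zhang, and Jian Sun. Spherical motion dynamics: Learning dynamics of normalized neural network using SGD and weight decay. In *NeurIPS*, 2021.

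## A REDUCTION NEAR THE MINIMUM

Replacing $(f,\eta_t,\lambda_t)$ by $(f/h,h\eta_t,\lambda_t/h)$ preserves the iterates, the forcing and $\kappa$. We therefore take $h=1$ and write the eigenvalues of $H$ as $1=h_1>h_2\ge\dots>0$. Subscripts $1$ and $\perp$ denote components along and orthogonal to $v$. A prime on a state variable denotes its next value, and $\Delta$ denotes its increment. When $D=2$, the $\perp$ components are absent.

### A.1 NORMAL FORM

Write $u\propto u_*+x$. Since $\nabla\ell(u_*+x)=\nabla F-\langle x,\nabla F\rangle u_*$,
$$x'=\frac{x-\Phi(1+|x|^2)\nabla F}{1+\Phi(1+|x|^2)\langle x,\nabla F\rangle},\qquad U=(1+|x|^2)\big(|\nabla F|^2+\langle x,\nabla F\rangle^2\big). \tag{4}$$
For $\Phi$ near $2$ and small $x_1\ne0$, introduce $z\in\mathbb R$ and $\xi\perp v$ by
$$x=zv+z^2\big(k(\Phi)+\xi\big),\qquad k(\Phi)=-\tfrac12\big(H+(\Phi-2)I\big)^{-1}T.$$
Set
$$p=\log(\Phi/2),\qquad E=\Phi^2z^2,\qquad y=\log E,\qquad\psi(p)=2\log(2e^p-1)=4p+O(p^2).$$
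Square brackets around a list of monomials denote a sum of those monomials multiplied by smooth functions of $(z,p,\xi,\epsilon)$. Such remainders can be differentiated.

**Lemma 1** (Normal form)**.** *For bounded $\xi$ and small $(z,p,\epsilon)$, the ratio $z'/z$ is negative and*
$$\begin{aligned}
p'&=p+\epsilon-E+[pz^3,z^4],\\
y'&=y+\psi(p)+2\epsilon+(\kappa-4)E+[pz^2,z^3,\xi z^2,\epsilon z],\\
\xi'&=M(p)\xi+[z,\epsilon],
\end{aligned}\tag{5}$$
*where $M(p)=(\Phi-1)^{-2}(I-\Phi H)|_{v^\perp}$ and $\|M(0)\|<1$.*

*Proof.* We have $\nabla F=zv+z^2\big(H(k+\xi)+T/2\big)+[z^3]$, and hence
$$U=z^2+(2k_1+T_1)z^3+[z^4].$$
The cubic coefficient vanishes at $\Phi=2$. Equation (1) now gives the first line.

Expanding (4) gives
$$x'=(I-\Phi H)x-\tfrac\Phi2\nabla^3F[x,x,\cdot]-\tfrac\Phi6\nabla^4F[x,x,x,\cdot]-\Phi|x|^2Hx-\Phi\langle x,Hx\rangle(I-\Phi H)x+O(|x|^4).$$
Our choice of $k$ solves $(I-\Phi H)k-\Phi T/2=(1-\Phi)^2k$. Thus
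$$x'=(1-\Phi)zv+z^2\big((1-\Phi)^2k+(I-\Phi H)\xi\big)+[z^3].$$
The coefficient of $z^3$ in $x_1'$ is
$$-\Phi\Big(\langle T,k+\xi\rangle+\tfrac16\nabla^4F[v,v,v,v]+2-\Phi\Big).$$
At $p=0$ and $\xi=0$, it equals
$$\gamma=\langle T,H^{-1}T\rangle-\tfrac13\nabla^4F[v,v,v,v]=4-2\kappa.$$
First express $x'$ in the coordinates belonging to the old value of $\Phi$. This gives
$$\tilde z/z=1-\Phi+\gamma z^2+[pz^2,z^3,\xi z^2],\qquad\tilde\xi=M(p)\xi+[z].$$
Both expressions are smooth at $z=0$, because $x'_1$ and $x'_\perp$ are divisible by $z$ and $z^2$, respectively.

Next, $k(\Phi')-k(\Phi)=[\epsilon,z^2]$. Passing to the new coordinates therefore gives $z'=\tilde z+[\epsilon z^2,z^4]$ and $\xi'=\tilde\xi+[\epsilon,z^2]$. This proves the third line.

Finally, $\Delta y=2\Delta p+2\log|z'/z|$ and $z^2=E/4+[pz^2]$. The coefficient of $E$ in $\Delta y$ is $-2-\gamma/2=\kappa-4$. ∎

In a sufficiently small neighborhood of $(z,p,\xi,\epsilon)=0$, with $\epsilon\ge0$, it follows that for some $q<1$,
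$$\epsilon-2E\le\Delta p\le\epsilon-E/2,\qquad|\xi'|\le q|\xi|+C(|z|+\epsilon). \tag{6}$$

### A.2 ALMOST EVERY CONVERGENT TRAJECTORY ENTERS THE NORMAL FORM

At $w=ru$, the Jacobian determinant of an update is $\det(a_tI-\eta_tr^{-2}\nabla^2\ell(u))$. This is a nonzero polynomial in $r^{-2}$. Each update is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. We may thus discard null sets of states at any time.

**Lemma 2** (Entrance)**.** *Fix an expansionary path. For almost every $w_0$ with $u_t\to u_*$, we have $z_t\ne0$ for large $t$ and $(z_t,p_t,\xi_t,\epsilon_t)\to0$.*

*Proof.* Discard the trajectories that hit $u_*$ exactly. The quantity $e_t=\Phi_t^2U_t$ is the squared tangent of the turning angle, so $e_t\to0$. Since $U_t\asymp|x_t|^2$, equation (4) gives
$$x'=(I-\Phi H)x+O(\Phi|x|^2).$$
Moreover, $\Phi_t=\Phi_0Q_t/\prod_{j<t}(1+e_j)$. Hence $\sum_te_t<\infty$ forces $\Phi_t\to\infty$.

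*The step has a limit.* Let $J\subset(0,\infty)$ be a compact interval containing none of the numbers $2/h_i$. Define $\Xi(x)=\sum_i\pm x_i^2$ in an eigenbasis, with the plus sign when $\Phi h_i>2$ on $J$. At late times with $\Phi_t\in J$, we have $\Delta\Xi\ge c|x_t|^2$. The sum of $e_t$ over any consecutive stretch of such times therefore tends to zero as its starting time grows.

Since $\Delta\log\Phi\ge-e_t$ eventually, $\Phi_t$ cannot cross $J$ downward at late times. Thus $\Phi_t$ has a limit in $[0,\infty]$.

*The limit is $2$.* A finite positive limit outside $\{2/h_i\}$ would give $\sum e_t<\infty$ by the same estimate, which is impossible. A zero limit gives $|x'|^2\le(1-c\Phi)|x|^2$ eventually. Then $\sum\Phi_t|x_t|^2<\infty$, and again $\sum e_t<\infty$. An infinite limit gives $|x'|\ge2|x|$ eventually, contradicting $0\ne x_t\to0$.

Suppose the limit is $2/h_i$ with $i\ge2$. On a small convex neighborhood in the coordinates $(x,\log\Phi)$, the derivative of each update is close to $\operatorname{diag}(I-2H/h_i,1)$. The first diagonal entry has modulus greater than one and greater than that of every other entry. By the mean value theorem, a difference between two trajectories that is dominated by its $x_1$ component remains so and grows geometrically. Each line parallel to the $x_1$ axis therefore contains at most one state whose future stays in the neighborhood. By Fubini's theorem, these states form a null set.

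We may now assume $\Phi_t\to2$. Equation (1) then gives $\epsilon_t\to0$.

*The transverse part is quadratic.* For some $q_0<1$ and all late times,
$$|x_\perp'|\le q_0|x_\perp|+Cx_1^2,\qquad|x_1'|\ge(1-o(1))|x_1|-C|x_\perp|^2.$$
Choose $K$ with $q_0+C/K<1$. The region $|x_\perp|\le Kx_1^2$ is then eventually forward invariant. If the trajectory stayed outside it, both $|x_\perp|$ and $x_1^2$ would decay geometrically, giving $\sum e_t<\infty$. So the trajectory enters the region. There $z_t\ne0$ and $\xi_t$ is bounded, and the last line of (5) gives $\xi_t\to0$. ∎

## B PROOF OF THEOREM 2

Fix a small $\delta>0$, depending on $f$ and, in case 1, on $\kappa-\kappa'$. Let
$$\mathcal N=\{0<E<\delta^2,\ |p|<\delta,\ |\xi|<\delta\}.$$
For each sign of $z$, this set is convex in $(y,p,\xi)$. By Lemma 2, we may assume $\epsilon_t\to0$. Take $s$ large enough that $0\le\epsilon_t\le\delta$ and $\rho_t\le\delta$ for $t\ge s$.

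Let $\mathcal S$ consist of the states at time $s$ whose trajectories remain in $\mathcal N$, satisfy $E_t\le\rho_t^2$ for all $t\ge s$, and have $p_t\to0$. Taking countable unions over $s$ and over integer multiples of $\rho$, it suffices to prove that $\mathcal S$ is null.

Fix $\xi_s$ and the sign of $z_s$, and let $\mathcal S_0$ be the resulting slice in the $(y,p)$ plane. By Fubini's theorem, it suffices to show that $\mathcal S_0$ has zero area. Write $\pi_t(y_s,p_s)=(y_t,p_t)$.

### B.1 EVOLUTION OF AREA

**Lemma 3** (Area)**.** *The map $\pi_t$ is injective on $\mathcal S_0$. Its Jacobian determinant $J_t$ there satisfies*
$$\log J_t=\sum_{j=s}^{t-1}\Big(\kappa E_j+O\big(E_j(|p_j|+|z_j|+\sigma_j)+\epsilon_j|z_j|\big)\Big), \tag{7}$$
*where $0\le\sigma_j\le C\delta$ and $\sigma_{j+1}\le q_1\sigma_j+C(|z_j|+\epsilon_j)$ for a constant $q_1<1$.*

*Proof.* Put $R=E(|p|+|z|+|\xi|)+\epsilon|z|$. In the coordinates $(y,p,\xi)$, differentiation in $y$ acts as $\frac z2\partial_z$. Differentiation in $p$ at fixed $y$ acts as $\partial_p-z\partial_z$. The derivative of (5) is therefore
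$$\begin{pmatrix}
1+(\kappa-4)E+O(R)&4+O(|p|+|z|)&O(E+\epsilon|z|)\\
-E+O(R)&1+O(R)&O(R)\\
O(|z|)&O(|z|+\epsilon+|\xi|)&M(p)+O(|z|+\epsilon)
\end{pmatrix}. \tag{8}$$
This is within $O(\delta)$ of $\operatorname{diag}(S,M(0))$, where $S=\left(\begin{smallmatrix}1&4\\0&1\end{smallmatrix}\right)$.

Use the norm $\|(dy,dp)\|_*=\vartheta|dy|+|dp|$, with $\vartheta>0$ fixed so that $(1+4\vartheta)\|M(0)\|<1$. In this norm, $\|S^{-1}\|_*\le1+4\vartheta$. For small $\delta$, any matrix within $O(\delta)$ of $\operatorname{diag}(S,M(0))$ maps nonzero vectors in the cone
$$|d\xi|\le\|(dy,dp)\|_*$$
to nonzero vectors in the same cone. This applies to averages of (8) along segments in $\mathcal N$, and hence to differences between trajectories. Two distinct points of $\mathcal S_0$ have their difference in the cone. Their $(y,p)$ coordinates therefore remain distinct.

The image of the tangent plane to the slice is likewise a graph over $(dy,dp)$. Its slope $\Lambda_t$, measured using $\|\cdot\|_*$, starts at zero. By (8), for some $q_2<1$,
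$$\Lambda_{t+1}\le q_2\Lambda_t+C(|z_t|+\epsilon_t+|\xi_t|).$$
Together with (6), this gives the stated properties for $\sigma_t=\Lambda_t+C'|\xi_t|$, with $C'$ sufficiently large. On the graph, the determinant of the induced map on $(dy,dp)$ is $1+\kappa E+O(R+E\Lambda)$. Taking logarithms and summing proves (7). ∎

### B.2 WHERE THE GRADIENT ENERGY ACCUMULATES

**Lemma 4** (Localization)**.** *There is a constant $K$ such that, for all sufficiently large $t$, every trajectory from $\mathcal S$ satisfies $|p_t|\le K\bar\rho_t$ or $E_t\le t^{-2}$.*

*Proof.* For $s\le i<j$, equation (6) gives $\sum_{l=i}^{j-1}\epsilon_l\le2\delta+2\sum_{l=i}^{j-1}E_l$. Summing the second line of (5) then yields
$$\Big|y_j-y_i-\sum_{l=i}^{j-1}\psi(p_l)\Big|\le C+C\rho_i^2(j-i). \tag{9}$$
Also, $\psi(p)/p\ge3$ for $0<|p|\le\delta$.

Suppose $p_t=g>K\bar\rho_t$. Let $j>t$ be the first time with $p_j<g/2$. For $t\le i<j$, equation (9) gives
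$$y_{j-1}-y_i\ge g(j-1-i)-C.$$
Summing a geometric series gives $\sum_{i=t}^{j-1}E_i\le C\bar\rho_t^2/g$. Since $\epsilon_i\ge0$, equation (6) implies
$$g/2\le p_t-p_j\le2\sum_{i=t}^{j-1}E_i\le2C\bar\rho_t^2/g.$$
This is impossible for large $K$.

Now suppose $p_t=-g<-K\bar\rho_t$, and put $t_0=\lfloor t/2\rfloor\ge s$. If there is a last time $j\in[t_0,t)$ with $p_j>-g/2$, then
$$y_i-y_{j+1}\le-g(i-j-1)+C\qquad(j<i\le t).$$
Again $\sum_{i=j}^{t-1}E_i\le C\bar\rho_t^2/g$, which contradicts $p_j-p_t\ge g/2$. Thus $p_i\le-g/2$ throughout $[t_0,t]$. Equation (9) gives
$$E_t\le Ce^{-gt/2}\le Ct^{-K/2}\le t^{-2}$$
for large $K$ and $t$. ∎

### B.3 THE FLUX ESTIMATE

We first show that, uniformly on $\mathcal S_0$,
$$J_t\ge cQ_t^{\kappa'}, \tag{10}$$
where we take $\kappa'=0$ in case 2.

The first line of (5) gives
$$\sum_{j=s}^{t-1}E_j=(1+O(\delta))\log(Q_t/Q_s)+O(\delta).$$
Hence (7) gives $\log J_t=(\kappa+O(\delta))\log(Q_t/Q_s)+O(1)$. This proves (10) in case 1.

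In case 2, we have $\sum\bar\rho_t^3<\infty$, and every error in (7) is uniformly summable:

- The bound $\sum E_t|z_t|\le C\sum\rho_t^3$ is immediate.
- Lemma 4 gives $\sum E_t|p_t|\le C+K\sum\bar\rho_t^3$.
- Equation (6) gives $\epsilon_t\le\Delta p_t+2\rho_t^2$. Since $\rho$ is nonincreasing and $p$ is bounded, summation by parts gives $\sum\epsilon_t\rho_t<\infty$. This controls $\sum\epsilon_t|z_t|$.
- Multiply the recursion for $\sigma$ by $\rho_{t+1}^2\le\rho_t^2$ and sum. This gives $\sum E_t\sigma_t\le\sum\rho_t^2\sigma_t\le C+C\sum\rho_t^2(\rho_t+\epsilon_t)<\infty$.

Thus (10) holds in both cases. Injectivity and the change-of-variables formula now give
$$\int_{\mathcal S_0}E_t\mathbf 1\{|p_t|\le K\bar\rho_t\}\,dy_s\,dp_s
\le CQ_t^{-\kappa'}\iint_{e^y\le\rho_t^2,\ |p|\le K\bar\rho_t}e^y\,dy\,dp
\le C\bar\rho_t^3Q_t^{-\kappa'}.$$
The right side is summable. By Tonelli's theorem and Lemma 4, $\sum_tE_t<\infty$ almost everywhere on $\mathcal S_0$. However, (6) and $\sum_t\epsilon_t=\infty$ force $\sum_tE_t=\infty$ at every point of $\mathcal S_0$. The slice therefore has zero area. ∎

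## C PROOF OF THEOREM 3

### C.1 A CORRECTED ENERGY

Put $\Psi(p)=\int_0^p\psi=2p^2+O(p^3)$, and define
$$L=\epsilon\log(\epsilon/E),\qquad\mathcal H=\Psi(p)+E-\epsilon+L\ge0.$$
The inequality $r+|\log r|\le C(r-\log r)$ for $r>0$ shows that
$$p^2+E+|L|\le C(\mathcal H+\epsilon). \tag{11}$$
Let $\nu=\mu/\epsilon$. By (3), for large $t$,
$$\epsilon_t=t^{-1+o(1)},\qquad Q_t=t^{b+o(1)},\qquad c\le\nu_t\le t^{o(1)},\qquad\Delta\nu=O(\nu^2\epsilon).$$
Define
$$W=\mathcal H+(\kappa-2)pE+\tfrac{4\kappa}3p^3+\tfrac{2\kappa+\nu}3pL,$$
$$m=E+\epsilon,\qquad\omega=\sqrt{\mathcal H}+|\xi|+\sqrt{\epsilon/\mathcal H}.$$
By (11), $|W-\mathcal H|\le C\nu|p|(\mathcal H+\epsilon)$.

**Lemma 5** (Adiabatic estimate)**.** *If $t$ is large and $\nu^2\omega$ is sufficiently small, then*
$$\Delta\log W=\tfrac23(\kappa\epsilon-\mu)+O(\nu^2m\omega). \tag{12}$$

*Proof.* Since $\nu\ge c$, the quantity $\omega$ is small. In particular, $\mathcal H\ge\epsilon$ and $|p|+|z|=O(\omega)$. Equation (5) gives
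$$\Delta p=\epsilon-E+O(E\mathcal H),\qquad\Delta y=\psi(p)+2\epsilon+(\kappa-4)E+O(m\omega).$$
Write $\simeq$ for equality up to $O(\nu m\mathcal H\omega)$. We have $m\epsilon\simeq0$ and $\mu\epsilon\simeq0$. Also $EL\simeq0$, because $|EL|\le\epsilon^2+CE\sqrt{\epsilon E}$.

Use Taylor's formula, $E'=Ee^{\Delta y}$, and the exact identity
$$L'=(1-\mu)\big(L-\epsilon\Delta y+\epsilon\log(1-\mu)\big).$$
They give
$$\begin{aligned}
\Delta\Psi&\simeq\psi(p)(\epsilon-E)+2E^2,\\
\Delta E&\simeq E\psi(p)+(\kappa-4)E^2+8Ep^2,\\
\Delta L&\simeq-\epsilon\psi(p)-\mu L.
\end{aligned}$$
The terms containing $\psi$ cancel, so
$$\Delta\mathcal H\simeq(\kappa-2)E^2+8Ep^2-\nu\epsilon L.$$
The same expansions give the increments of the three correction terms:
$$\Delta(pE)\simeq4Ep^2-E^2,\qquad\Delta(p^3)\simeq3p^2(\epsilon-E),\qquad\Delta(pL)\simeq\epsilon L-4\epsilon p^2.$$
Combine these with the coefficients in $W$. The terms $E^2$ and $Ep^2$ cancel, and the change in $\nu$ contributes $O(\nu^2\epsilon\mathcal H\omega)$. We obtain
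$$\Delta W=\tfrac23(\kappa-\nu)\,\epsilon\,(2p^2+L)+O(\nu^2m\mathcal H\omega).$$
Finally, $\epsilon(2p^2+L)=\epsilon\mathcal H+O(m\mathcal H\omega)$ and $W=\mathcal H(1+O(\nu\omega))$. Dividing by $W$ and taking logarithms proves (12). ∎

### C.2 THE CASE $-1/2<\kappa b<1$

Put
$$\Gamma_t=(\epsilon_tQ_t^\kappa)^{2/3}=t^{-2(1-\kappa b)/3+o(1)}.$$
Both $\Gamma_t$ and $\epsilon_t/\Gamma_t$ decay at least as a positive power of $1/t$, and $\Gamma_{t+1}/\Gamma_t\to1$. Start in the nonempty open set
$$1<\mathcal H_s/\Gamma_s<2,\qquad|\xi_s|<\sqrt{\Gamma_s}.$$
As long as $1/2\le\mathcal H_t/\Gamma_t\le4$, equations (6) and (11) give $|z_t|+|p_t|+|\xi_t|=O(\sqrt{\Gamma_t})$. Hence $\nu_t^2\omega_t\le t^{-c_1}$ for some $c_1>0$, provided $s$ is large.

Since $\Delta\log\Gamma=\frac23(\kappa\epsilon-\mu)+O(\mu^2)$, Lemma 5 gives
$$|\Delta\log(W/\Gamma)|\le C(E_t+\epsilon_t)t^{-c_1}.$$
On each dyadic time interval, $\sum\epsilon_t=O(1)$ by (3), and therefore $\sum E_t=O(1)$ by (6). The total change in $\log(W/\Gamma)$ is thus $O(s^{-c_1})$, up to and including a possible first exit from the interval $[1/2,4]$.

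Over the same times, $W/\mathcal H\to1$ uniformly as $s\to\infty$. For large $s$, no exit occurs. Consequently $d_t=O(|z_t|)=O(\sqrt{\Gamma_t})$.

### C.3 THE CASE $\kappa b<-1/2$

Here $b>0$ and $\nu_t\to1/b$. Define $g>0$ by $\frac23\kappa+\frac1{3b}=-2g$, and put $V=We^{gp}/\epsilon$. Choose $K$ large and then $s$ large. Start in the nonempty open set
$$\mathcal H_s<K\epsilon_s,\qquad|\xi_s|<\sqrt{\epsilon_s}.$$
As long as $\mathcal H_t\le3K\epsilon_t$, we have $|z_t|+|p_t|+|\xi_t|=O_K(\sqrt{\epsilon_t})$. Equation (5) then gives $\Delta\mathcal H=O_K(\epsilon_t^{3/2})$. In particular, a step starting with $\mathcal H/\epsilon\le K$ ends with $\mathcal H'/\epsilon'\le2K$.

When $K\le\mathcal H/\epsilon\le3K$, we have $\omega\le2K^{-1/2}$. Equations (6) and (12) give
$$\Delta\log V\le(-2g+o(1))\epsilon+g(\epsilon-E/2)+CK^{-1/2}(E+\epsilon)\le0.$$
In this range, and one step later, $V=(1+o(1))\mathcal H/\epsilon$ uniformly as $s\to\infty$. An excursion above $K$ starts below $2K$, so it cannot reach $3K$. Thus $\mathcal H_t\le3K\epsilon_t$ for all $t\ge s$, and $d_t=O(t^{-1/2})$. ∎

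## D PROOFS OF THEOREM 1 AND COROLLARY 1

### D.1 LOWER BOUNDS IN THEOREM 1

If $\sum\rho_t^3<\infty$, then $\sum\bar\rho_t^3<\infty$. For $\kappa>0$, apply Theorem 2 with $\kappa'=0$. For $\kappa=0$, apply its second case.

Now let $\kappa$ be arbitrary, and suppose an envelope $\rho_t=o(t^{-1/2})$ is attainable. By Lemma 2, some trajectory has $\Phi_t\to2$ and $U_t=o(1/t)$. Equation (1) gives $\log Q_t=o(\log t)$. For any fixed $\kappa'<\kappa$,
$$\bar\rho_t^3Q_t^{-\kappa'}\le t^{-3/2+o(1)}.$$
Theorem 2 contradicts attainability.

### D.2 ATTAINING SCHEDULES

If $\kappa<0$, take $\epsilon_t=b/(t+1)$ with $\kappa b<-1/2$ and apply Theorem 3.

Suppose $\kappa\ge0$, and let $\rho$ be regularly varying with $\sum\rho_t^3=\infty$. Its index is at least $-1/3$. If the index is larger, it suffices to attain $(t+1)^{-1/3}$. We may therefore assume that the index equals $-1/3$.

We use two standard facts (Bingham et al., 1987, Theorem 1.8.2 and Proposition 1.5.9a). First, there is a positive smooth function $g$ with
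$$g(t)\sim\rho_t^3,\qquad tg'(t)/g(t)\to-1,\qquad t^2g''(t)/g(t)\to2.$$
Second, $G(t)=1+\int_0^tg$ satisfies $tg(t)/G(t)\to0$. Here $G(t)\to\infty$, because $\sum\rho_t^3=\infty$. Set
$$\epsilon_t=\frac{g(t)}{(\kappa+1)G(t)}.$$
As a function of real $t$, this satisfies $t(\log\epsilon)'\to-1$ and $(\log\epsilon)''=O(t^{-2})$. Hence (3) holds with $b=0$. Comparing sums with integrals gives $Q_t\asymp G(t)^{1/(\kappa+1)}$, so
$$\epsilon_tQ_t^\kappa\asymp g(t)G(t)^{-1/(\kappa+1)}=o(\rho_t^3).$$
Theorem 3 gives $d_t=O(\rho_t)$ on an open set of states at time $s$.

In both constructions, relabel time $s$ as time zero. This preserves the bound because the envelope is nonincreasing. For large $s$, the relabeled sequence $\epsilon_t$ decreases to zero. Choose a constant learning rate $\eta$ and set
$$-\log a_t=\sum_{j\ge0}(-1)^j\epsilon_{t+j}\in[0,\epsilon_t],\qquad\lambda_t=(1-a_t)/\eta\ge0.$$
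Then $1/(a_ta_{t+1})=e^{\epsilon_t}$, so this schedule realizes the required forcing. ∎

### D.3 PROOF OF COROLLARY 1

With $n=t+\tau$,
$$\epsilon_t=\log\frac{n^2}{(n-c\lambda)(n+1-c\lambda)}=\frac bn+O(n^{-2}).$$
This is analytic in $1/n$ near zero, so (3) holds and $Q_t\asymp t^b$. Theorem 3 gives the upper bounds.

For $\alpha'>1/2$, the lower bound follows from Appendix D.1. For $\alpha'>(1-\kappa b)/3$, apply Theorem 2 with $\rho_t=(t+1)^{-\min\{\alpha',\,3/4\}}$ and $\kappa'$ close to $\kappa$. This suffices when $\alpha'\le1/2$, which is the only remaining case.

Finally, suppose $\kappa b>1$ and a set of positive measure converges to $u_*$. By Egorov's theorem, a subset of positive measure has a common envelope $\rho$. Choose $\kappa'<\kappa$ with $\kappa'b>1$. Then $\sum_t\bar\rho_t^3Q_t^{-\kappa'}<\infty$, which contradicts Theorem 2. ∎
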